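# Repeated Analyses of an Outcome-Blinded Dataset: Near-Minimax Rates and the Value of a Secret Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome blinding lets analysts see covariates and treatments, but not outcomes, while they choose an estimator. On a shared dataset this protection wears off, because each published result carries information about the outcomes. We determine how well a trusted curator can preserve it. In our model, covariates and treatments are public for $N$ people, and the curator holds bounded, independent outcomes for a secret random sample of $n$ of them. Analysts request $k$ linear estimators with bounded weights, choosing each after reading the earlier results. Every result must be close to the value of the requested estimator at the expected outcomes, which are unrestricted. Up to logarithmic factors, the minimax error is
$$n^{-1/2}+\min\{k^{1/4}N^{-1/2},\,N^{-1/3}\}.$$
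Under heavy reuse, ordinary outcome blinding ($n=N$) can therefore guarantee only cube-root accuracy, while hiding the sample among $n^{3/2}$ public records restores nearly root-$n$ accuracy. The upper bound comes from a sample partitioning procedure in which each fold corrects the overfitting of the previous fold. This procedure also answers adaptive statistical queries on a finite domain to accuracy $\alpha$ with a sample size that scales as $\alpha^{-2}$, up to logarithms, where the classical guarantee scales as $\alpha^{-3}$.

## 1 Introduction

Much observational evidence comes from a small number of datasets that are analyzed many times. Safeguards against fishing, however, are usually designed for a single study. A leading example is *outcome blinding*, in which an analyst may inspect covariates and treatments but must commit to an estimator before the outcomes are revealed (Rubin, 2007, 2008).

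Fisher (2020) showed that a blinded analyst who can predict the outcomes can still produce bias. That paper ends with a further problem. When a dataset is shared, an analyst who has never opened the outcome file has still read articles computed from it. Fisher asked whether controlled reuse of data (Aharoni et al., 2011; Dwork et al., 2015; Woodworth et al., 2018) can be usefully combined with blinding or with sample partitioning.

The closest results concern *adaptive data analysis*, where entire records are hidden. For $k$ adaptively chosen bounded means on a finite domain $\mathcal Z$, Bassily et al. (2016) achieve accuracy $\alpha$ with roughly $\sqrt{\log|\mathcal Z|}\,(\log k)/\alpha^3$ records. Lyu and Talwar (2024) prove that this is nearly optimal if answers must be accurate for the sample as well as the population (see also Nissim et al., 2018). Without sample accuracy their lower bound is smaller by a factor of $\alpha$, and they ask whether that assumption can be dropped at no loss. On unrestricted domains, order $n^2$ queries can force a constant error (Steinke and Ullman, 2015). These results do not cover outcome blinding, where part of every record is public and the target depends on that public part.

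We answer Fisher's question for linear estimators with bounded weights and bounded outcomes. The curator's goal is to report the value that each estimator would have had, in expectation, had it been chosen blindly. We find the minimax error for this goal, up to logarithms, as a function of the number of public records, measured outcomes and analyses (Section 3). If every public record has a measured outcome, then about $N^{2/3}$ prespecified analyses followed by one malicious analysis can force an error of about $N^{-1/3}$, however the results are perturbed. If the $n$ measured people are hidden among at least $n^{3/2}$ public records, adaptive analyses are nearly as accurate as prespecified ones. The same rate governs weighted treatment effects in a randomized experiment with hidden assignments.

The upper bound uses a chain of folds that check one another (Section 4). For general bounded means, this procedure needs roughly $\sqrt{\log|\mathcal Z|}\,(\log k)/\alpha^2$ records, so the sample accuracy assumption of Lyu and Talwar cannot be dropped. The dependence on $\alpha$ is also taken up by Gribelyuk et al. (2026). This consequence of our procedure may overlap with their results, which our proofs do not use. Section 5 discusses limitations, and the supplementary materials contain the proofs.

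## 2 Notation & assumptions

A public file lists covariates $\mathbf X$ and treatments $\mathbf A$ for $N$ people, and we condition on it throughout. The outcomes $Y_1,\dots,Y_N$ have means $\boldsymbol\mu=E(\mathbf Y\mid\mathbf X,\mathbf A)$. We place no smoothness or parametric restriction on $\boldsymbol\mu$, as is natural when the covariates are rich enough to distinguish every person. A trusted *curator* observes the outcomes in a set $S\subseteq\{1,\dots,N\}$ of size $n$.

We consider linear estimators
$$d(\mathbf y)=\frac1N\sum_{i=1}^N w_iy_i,\qquad \mathbf w\in[-1,1]^N. \tag{1}$$
After rescaling, these include inverse propensity weighting with bounded weights, and matching in which each person is used a bounded number of times. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

### 2.1 Problem statement: preserving the blind across analyses

For $j=1,\dots,k$, the analysts submit an estimator $d_j$ of the form (1), and the curator publishes a report $\hat\Delta_j$. Each request may depend on the public file, on earlier reports, and on a private random seed. The seed is independent of the outcomes, the sample and the curator's randomization. Analysts may collude, and may know the distribution of the outcomes exactly. The curator knows $k$ and may use any randomized rule based on its data and the requests so far.

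We measure performance by
$$\mathrm{Err}=\max_{j\le k}\big|\hat\Delta_j-d_j(\boldsymbol\mu)\big|.$$
For a blindly chosen estimator, $d(\boldsymbol\mu)$ is the conditional expectation of $d(\mathbf Y)$. If $\Delta$ is the causal effect of interest, then
$$\hat\Delta_j-\Delta=\{\hat\Delta_j-d_j(\boldsymbol\mu)\}+\{d_j(\boldsymbol\mu)-\Delta\}.$$
The second term is the bias that Fisher (2020) showed to be available to a blinded analyst. A small value of $\mathrm{Err}$ means that reading the literature gives analysts almost no power beyond this. If all requests were prespecified, sample averages would give $E(\mathrm{Err})\le C\sqrt{\log(2k)/n}$.

## 3 Analytical comparisons of public and secret samples

### 3.1 The minimax rate

**Theorem 1.** *(Error under repeated analysis) Let $2\le n\le N$ and $k\ge2$, and define*
$$r=n^{-1/2}+\rho,\qquad \rho=\min\{k^{1/4}N^{-1/2},\,N^{-1/3}\}.$$
*Consider the model given by the following conditions.*

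1. *(Bounded outcomes) The $Y_i$ are independent, with arbitrary unknown distributions on $[-1,1]$.*
2. *(Secret sample) $S$ is a simple random sample, independent of $\mathbf Y$, and is not disclosed to the analysts.*

*Then the following statements hold.*

*(a) There is a curator, with expected running time polynomial in $N$ and $k$, such that for all outcome distributions and all analysts,*
$$E(\mathrm{Err})\le C\,r\,(\log N)^{7/4}(\log kN)^{1/2}.$$

*(b) For every curator, there are distributions of binary outcomes, and analysts, for which*
$$P\big\{\mathrm{Err}\ge c\,r\,(\log N)^{-1/4}\big\}\ge 1/3.$$
*All but one of these analysts' requests are fixed in advance.*

To read Theorem 1, suppose that $k\ge N^{2/3}$ and ignore logarithms. Ordinary outcome blinding is the case $n=N$, in which the sample cannot be secret. The best possible error is then $N^{-1/3}$, and part (b) rules out simultaneous 95% intervals of any smaller fixed width. Root-$n$ accuracy is possible exactly when $N$ is at least of order $n^{3/2}$. Equivalently, accuracy $\alpha$ requires $\alpha^{-3}$ public records but only $\alpha^{-2}$ measured outcomes.

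Condition 2 is essential. Suppose that $S$ is public, and that the outcomes are fixed signs, originally drawn by fair coin flips and known to the analyst. The analyst draws another sign $\zeta$, and requests $w_i=\zeta\mu_i$ outside $S$ and $w_i=0$ inside $S$. The curator's information is independent of $\zeta$, while the target is $\zeta(1-n/N)$.

### 3.2 Why the blind wears off

The intuition for part (b) has two steps. First, the curator cannot tell how much of the variation in the outcomes is noise. The same data could have arisen with $\boldsymbol\mu=\mathbf Y$, so a valid report must also be close to $d(\mathbf Y)$.

Second, suppose that the outcomes depend weakly on many covariates, and that the association with each one is published. Accurate reports must respond to the observed outcomes, and so their errors are correlated with the noise in $\mathbf Y$. An analyst who knows the true associations can combine these errors into one estimator for which $d(\mathbf Y)$ and $d(\boldsymbol\mu)$ are far apart. No report is close to both.

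The second step is a score attack, in the sense of Cai et al. (2023) and Lyu and Talwar (2024). We add a second-moment identity, which turns the usual bound in expectation into one that holds with constant probability.

### 3.3 Randomized experiments

The same rate holds for causal targets when the treatments are hidden as well. Here the unknown noise level is replaced by the unknown dependence between a person's two potential outcomes.

**Corollary 1.** *(Weighted treatment effects) Let $\tilde Y_i^{\rm treat},\tilde Y_i^{\rm control}\in[-1,1]$ be fixed for $N$ people with public covariates. A simple random sample of $n$ people is assigned to treatment by independent fair coins. The sample, treatments and outcomes are seen only by the curator. Let the target of request $j$ be $d_j(\tilde{\mathbf Y}^{\rm treat}-\tilde{\mathbf Y}^{\rm control})$. Then both parts of Theorem 1 hold, with $(\log N)^{-3/4}$ in place of $(\log N)^{-1/4}$ in part (b).*

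## 4 Restoring root-$n$ accuracy: a chain of sample partitions

We state the procedure for a general problem. The curator holds $n$ independent records from a distribution $P$ on a finite set $\mathcal Z$. A request is a function $q:\mathcal Z\to[-1,1]$, and its target is $Pq$. Here $\nu q=\sum_z\nu(z)q(z)$ for any $\nu\in\mathbb R^{\mathcal Z}$.

Given a number of folds $2\le L\le n$, set
$$m=\lfloor n/L\rfloor,\qquad b=\max(1,\log|\mathcal Z|),\qquad \ell=2\log(32kn),$$
$$t=10\,b^{1/4}\sqrt{\ell/m},\qquad s=t/\ell,\qquad \eta=t/(12b).$$
The last three quantities are a tolerance, a noise scale and a step size. For $f\in\mathbb R^{\mathcal Z}$, let $\Phi(f)=\frac12\|f\|_{2b}^2$, where $\|f\|_p=(\sum_z|f(z)|^p)^{1/p}$. If $t>1$, the curator always reports zero. Otherwise it proceeds as follows.

**Algorithm 1.** (Chained sample partitioning)

1. (Partition) Form $L$ disjoint folds of size $m$, with empirical distributions $P_1,\dots,P_L$. *Link* $g$ joins folds $g$ and $g+1$. It stores a vector $f_g$, initially zero, which defines its current *correction* $\nu_g=\nabla\Phi(f_g)$.
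2. (Check) Given a request $q$, visit links $1,\dots,L-1$ in turn. At link $g$, compute the *gap* $G=(P_{g+1}-P_g-\nu_g)q$. Draw a *signal* $B\in\{-1,0,1\}$ with $P(B=x)\propto\exp\{(xG-|x|t)/s\}$.
3. (Correct) If $B\ne0$, replace $f_g$ by $f_g+\eta Bq$ and check the same link again. If $B=0$, move to the next link.
4. (Report) Draw $\xi\sim N(0,1)$ and publish $P_1q+s\xi+\sum_{g=1}^{L-1}\nu_gq$. Keep the vectors $f_g$ for the next request.

Several ingredients are borrowed. Updating an online learner after a noisy check is the method of Hardt and Rothblum (2010), and checking one fold against another is the reusable holdout of Dwork et al. (2015). Our learner is a $p$-norm algorithm (Gentile, 2003). We charge information only to nonzero signals, in the spirit of Cohen and Lyu (2023). Shrinking a problem geometrically over disjoint batches resembles the localization of Feldman et al. (2020). What drives our result is that each learner predicts the *difference* between two folds, which contains only sampling noise.

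### 4.1 Example application

Consider a registry that lists the covariates and vaccination status of $N$ people. A costly infection test, coded $Y_i=\pm1$, is given to a secret random sample. The curator takes $\mathcal Z=\{1,\dots,N\}\times\{-1,1\}$ and treats each tested person as a record $(i,Y_i)$. A laboratory builds weights $\mathbf w$ from the registry, with as many balance checks as it likes. The curator then runs Algorithm 1 on $q(i,y)=w_iy$.

In this example $b=\log(2N)$, however many covariates the registry contains. With a suitable choice of how many tested people to use, this is the curator in Theorem 1(a).

### 4.2 Properties of Algorithm 1

**Theorem 2.** *(Accuracy of chained partitioning) Assume the following.*

1. *(Independent records) The records are independent draws from $P$.*
2. *(Access through reports) Each request depends only on $P$, on earlier reports, and on an independent random seed.*

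*Then the reports of Algorithm 1 satisfy*
$$E\max_{j\le k}|\hat\Delta_j-Pq_j|\le 2Lt+2^{2-L}. \tag{2}$$
*The expected number of checks is at most $L(k+n^2)$, and each takes $O(|\mathcal Z|)$ arithmetic operations.*

With $L$ of order $\log n$, the error is of order $(\log n)^{3/2}b^{1/4}\sqrt{\log(kn)/n}$.

To see why this holds, note that the corrections telescope, so every report is close to the value computed from the last fold. A link needs many corrections only if the analysts have overfit one of its two folds. In turn, analysts can overfit a fold after the first only by provoking many corrections at the adjacent links. Together these facts make overfitting decay geometrically along the chain. Analysts may learn the first fold completely and still know almost nothing about the last.

**Corollary 2.** *(Sample size for adaptive statistical queries) Let $\alpha,\gamma\in(0,1/2)$. Under the conditions of Theorem 2, there is a curator whose $k$ reports are all within $\alpha$ of their targets with probability at least $1-\gamma$, provided that*
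$$n\ge C\,\frac{\sqrt b\,\log(kb/\alpha)}{\alpha^2}\,\log^3(1/\alpha)\,\log(1/\gamma).$$

The lower bound of Lyu and Talwar (2024, Theorem 2) for population accuracy has order $\sqrt b\,(\log k)/\{\alpha^2\log(1/\alpha)\}$. Wherever it applies, and for $k\ge b$ and $\gamma$ a fixed power of $\alpha$, Corollary 2 matches it up to powers of $\log(1/\alpha)$.

Fisher (2020) also suggested using a holdout dataset of covariates to detect overfitting, and noted that detection does not supply a repair. Algorithm 1 turns such a holdout into a correction, provided that no records are shown to the analysts.

**Corollary 3.** *(Population targets with holdout covariates) Let $k,n\ge2$. Let the covariates take values in any measurable space and the outcomes in a finite set $\mathcal Y$. The curator holds $kn$ independent draws of $(X,A)$, and outcomes for the first $n$ of them. Analysts see only the reports, and request population means of measurable functions $q_j(X,A,Y)\in[-1,1]$. Then there is a curator with*
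$$E\max_{j\le k}\Big|\hat\Delta_j-\int q_j\,dP\Big|\le C(\log n)^{3/2}\{\log(kn|\mathcal Y|)\}^{1/4}\sqrt{\log(kn)/n},$$
*where $P$ is the law of $(X,A,Y)$. Its expected numbers of arithmetic operations and evaluations of the $q_j$ are polynomial in $k$, $n$ and $|\mathcal Y|$.*

The requests here may be bounded, doubly robust scores built from the analysts' own models. Records without outcomes thus remove the barrier at $n^2$ requests. For comparison, Huh (2026) obtains an efficient procedure for a class of dense distributions with a sample size of roughly $\alpha^{-4}\log k$.

## 5 Discussion

Outcome blinding can be preserved over many analyses of one dataset, and we have found the price of doing so up to logarithms. If analysts know whose outcomes were measured, heavy reuse can force a cube-root rate or worse. If the measured people are hidden in a sufficiently large public file, reuse costs only logarithmic factors. This is most relevant when covariates are collected routinely and outcomes are expensive.

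There are several caveats. Theorem 1 does not remove confounding or the blinded bias $d(\boldsymbol\mu)-\Delta$, so weights must still be judged on their merits. All access to outcomes must pass through a trusted curator, whose reports are not the exact sample estimates. The lower bound in Theorem 1 uses the absence of a model for $\boldsymbol\mu$ and for the noise, and stronger assumptions may permit faster rates. Finally, our constants are too large to give useful intervals in moderate samples, and the exact logarithmic factors remain open.

# Supplementary materials

## A Proof of Theorem 2

If $t>1$, the error is at most one and (2) holds. Assume $t\le1$, and put
$$\delta=\frac{2}{ms}=\frac{t}{50\sqrt b}.$$
The *transcript* $T$ consists of the analysts' seed, all signals, and the values $P_1q_j+s\xi_j$, in order. The requests, the vectors $f_g$, the corrections and the reports are all functions of $T$.

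For $1\le g<L$, let $M_g$ be the expected number of nonzero signals at link $g$. Set $M_0=k$, $M_L=0$ and $u_g=\delta^2M_g$. Given the data and the past, a signal with gap $G$ satisfies
$$\pi:=P(B\ne0)=\frac{2e^{-\ell}\cosh(G/s)}{1+2e^{-\ell}\cosh(G/s)},\qquad E(B)=\pi\tanh(G/s).$$

**Step 1: corrections require overfitting.** For $p\ge2$, the function $\frac12\|\cdot\|_p^2$ exceeds its linear approximation at $f$, evaluated at $f+v$, by at most $\frac{p-1}{2}\|v\|_p^2$ (Ball et al., 1994). Since $\|q\|_{2b}^2\le|\mathcal Z|^{1/b}\le e$, each check at link $g$ increases
$$\Psi_g=(P_{g+1}-P_g)f_g-\Phi(f_g)$$
by at least $\eta BG-3b\eta^2B^2=\eta(BG-tB^2/4)$.

If $|G|\ge t/2$, then $E(BG)\ge0.49\,t\pi$, because $\ell\ge6$. If $|G|<t/2$, then $E(BG)\ge0$ and $\pi\le2e^{-\ell/2}\le1/(16k)$. In both cases, the expected increase is at least
$$\eta t\{0.24\,\pi-0.49/(16k)\}. \tag{3}$$
For an upper bound, let $\phi_g=f_g/\|f_g\|_\infty$, with $\phi_g=0$ if $f_g=0$. Since $\Phi(f_g)\ge\frac12\|f_g\|_\infty^2$,
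$$\Psi_g\le\tfrac12\{(P_{g+1}-P_g)\phi_g\}^2\le2. \tag{4}$$

Initially $\Psi_g=0$, and the number of checks at link $g$ is at most $k$ plus its number of nonzero signals. Summing (3) gives $E\Psi_g\ge\eta t(M_g-1)/5$ at the end of the run. To justify this, first stop the algorithm after a fixed total number of checks. By (4), the expected counts are bounded uniformly in that number, so the algorithm terminates almost surely on every dataset. Monotone convergence and the reverse Fatou lemma then remove the truncation. Multiplying by $\delta^2$,
$$u_g\le\delta^2+0.024\,E\Psi_g\le1/20\qquad(1\le g<L). \tag{5}$$
In particular $M_g\le m^2s^2/80\le n^2$, which bounds the number of checks.

**Step 2: overfitting requires corrections.** The signal law is an exponential family with natural parameter $x=G/s$. Its log-partition function has second derivative $\mathrm{Var}(B)\le\pi(x)$, and $|(\log\pi)'|\le1$. Hence, for $|v|\le1/2$, the Kullback–Leibler divergence satisfies
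$$\mathrm{KL}(x\,\|\,x+v)\le\tfrac12v^2e^{|v|}\pi(x)\le v^2\pi(x). \tag{6}$$

Let $Q_{\mathbf Z}$ be the law of $T$ given the data $\mathbf Z$. Let $\mathbf Z^{(i)}$ replace record $i$, in fold $g$, by a fixed element of $\mathcal Z$. Given the same past transcript, this replacement moves the natural parameter by at most $\delta$ at links $g-1$ and $g$, and does not affect other links. If $g=1$, it also contributes divergence at most $\delta^2/2$ for each of the $k$ Gaussian values. The chain rule, applied to finite prefixes of $T$ and passed to the limit, gives
$$E\,\mathrm{KL}(Q_{\mathbf Z}\,\|\,Q_{\mathbf Z^{(i)}})\le\kappa_g:=u_{g-1}+u_g.$$

We convert this to a bound on overfitting as in Russo and Zou (2016) and Feldman and Steinke (2018). The records are independent, and mutual information is the smallest average divergence from a reference law. Therefore
$$I(\text{fold }g;T)\le\sum_{i\in\text{fold }g}I(Z_i;T\mid\mathbf Z_{-i})\le m\kappa_g.$$
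For a fixed $\phi:\mathcal Z\to[-1,1]$, the variable $(P_g-P)\phi$ is sub-Gaussian with variance proxy $1/m$. Thus $E\exp[m\{(P_g-P)\phi\}^2/4]\le\sqrt2$. By the Donsker–Varadhan inequality, any $J$ such functions determined by $T$ satisfy
$$E\max_{j\le J}\{(P_g-P)\phi^{(j)}\}^2\le4\kappa_g+4\log(2J)/m. \tag{7}$$

**Step 3: geometric decay.** By (4), and by (7) with $J=1$,
$$E\Psi_g\le4(\kappa_g+\kappa_{g+1})+6/m.$$
We have $\delta^2\le t^2/2500$ and $1/m\le t^2/600$, so (5) yields
$$u_g\le\tfrac18(u_{g-1}+2u_g+u_{g+1})+t^2/1000\qquad(1\le g<L). \tag{8}$$
We claim that
$$u_g\le v_g:=4^{-g}\min(u_0,1)+t^2/500\qquad(1\le g\le L). \tag{9}$$
The sequence $(v_g)_{g\ge0}$ satisfies (8) with the inequality reversed. Suppose that $\omega=\max_{1\le g\le L}(u_g-v_g)$ is positive and is attained at $g$. Then $g\ne L$, because $u_L=0$. If $u_0\le1$, we have $u_0-v_0\le0$. If $u_0>1$, then $u_1\le1/20<v_1$, so $g\ge2$. In either case, subtracting the two recursions gives $\omega\le\omega/2$, a contradiction.

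**Step 4: the error.** Let $G_{gj}$ be the gap at link $g$ when it draws its zero signal for request $j$. The corrections telescope:
$$\hat\Delta_j-Pq_j=(P_L-P)q_j+s\xi_j-\sum_{g=1}^{L-1}G_{gj}.$$
At every check, $P(B=0)\,e^{(|G|-t)/s}\le\pi$. Summing over checks gives $E\sum_je^{(|G_{gj}|-t)/s}\le M_g\le n^2$. By Jensen's inequality,
$$E\max_j|G_{gj}|\le t+2s\log n\le2t.$$
Also $E\max_j|s\xi_j|\le s\sqrt{2\log(2k)}\le t$. Finally, (7) with $J=k$ and (9) give
$$E\max_j|(P_L-P)q_j|\le\big(4^{2-L}+0.03\,t^2\big)^{1/2}\le2^{2-L}+t.$$
Adding these bounds proves (2). ∎

## B Proof of Theorem 1(a)

Replace each outcome by an independent random sign with conditional mean $Y_i$. This preserves independence and $\boldsymbol\mu$, so we may assume $Y_i\in\{-1,1\}$. Put
$$n'=\min(n,\lceil\rho^{-2}\rceil),\qquad L=\max(2,\lceil\log_2n'\rceil).$$

The curator draws $n'$ independent uniform labels from $\{1,\dots,N\}$, and replaces the distinct labels by distinct members of $S$ in random order. Because $S$ is a simple random sample, the resulting indices $\mathbf J$ are independent, uniform, and independent of $\mathbf Y$. The curator runs Algorithm 1 on these $n'$ records, as in Section 4.1.

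Given $\mathbf Y$, the records are independent draws from the uniform distribution on $\{(i,Y_i)\}_{i\le N}$. Theorem 2 therefore gives
$$E\max_j|\hat\Delta_j-d_j(\mathbf Y)|\le2Lt+4/n'\le C\Lambda/\sqrt{n'}, \tag{10}$$
where $\Lambda=(\log N)^{7/4}(\log kN)^{1/2}$. If $t>1$, then $\mathrm{Err}\le1\le2Lt$, and the result follows because $n'^{-1/2}\le r$. Assume $t\le1$.

It remains to pass from $\mathbf Y$ to $\boldsymbol\mu$. Following the monitor argument of Bassily et al. (2016), select a request attaining $\mathrm{Err}$, and let $\mathbf W$ be its weight vector multiplied by the sign of its error. For fixed $\boldsymbol\mu$, the vector $\mathbf W$ is a function of $T$, and
$$\mathrm{Err}\le\max_j|\hat\Delta_j-d_j(\mathbf Y)|+\frac1N\sum_iW_i(Y_i-\mu_i). \tag{11}$$

Let $\mathbf Y^{(i)}$ replace $Y_i$ by an independent copy. Let $\mathrm{TV}_i$ be the total variation distance between the laws of $T$ on inputs $(\mathbf Y,\mathbf J)$ and $(\mathbf Y^{(i)},\mathbf J)$. The second input has the same distribution as the first and is independent of $Y_i$. Hence
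$$E\{W_i(Y_i-\mu_i)\}\le2E(\mathrm{TV}_i).$$

Let $c_i$ count the appearances of person $i$ in the folds, so that $\sum_ic_i=mL\le n'$. Let $\bar M$ be $k$ plus the expected total number of nonzero signals given $(\mathbf Y,\mathbf J)$. Then
$$\mathrm{TV}_i\le c_i\min\{1,\,2\delta\bar M^{1/2}\}.$$
The first bound holds because $\mathrm{TV}_i=0$ when $c_i=0$. The second is trivial if $c_i\delta>1/2$. Otherwise, every natural parameter moves by at most $c_i\delta$. By (6) and the chain rule, the divergence is then at most $c_i^2\delta^2\bar M$, and Pinsker's inequality applies.

Bound (9) holds for every $\mathbf Y$, so $\delta^2E\bar M\le2k\delta^2+Lt^2$. Also $mL\delta=2L\ell/t\le\sqrt{L\ell n'}/5$. The last term in (11) therefore has expectation at most
$$\min\Big\{\frac{2n'}N,\ \frac{2\sqrt{L\ell\,kn'}}{N}+4t\sqrt L\Big\}.$$
Combining this with (10),
$$E(\mathrm{Err})\le C\Lambda\Big\{\frac1{\sqrt{n'}}+\frac{\min(n',\sqrt{kn'})}N\Big\}.$$
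We have $n'^{-1/2}\le r$ and $n'\le2\rho^{-2}$. If $\rho=N^{-1/3}$, then $n'/N\le2\rho$. If $\rho=k^{1/4}N^{-1/2}$, then $\sqrt{kn'}/N\le2\rho$. This proves the error bound, and the running time follows from Theorem 2. ∎

## C Proof of Theorem 1(b)

**Step 1: the sampling term.** Let the outcomes be independent signs with common mean $\pm1/(4\sqrt n)$, and request $w_i\equiv1$. The two laws of the curator's data have divergence at most $1/6$, and so have total variation distance below $0.29$. Under one of them, the report fails to have the correct sign with probability at least $0.35$. On that event, $\mathrm{Err}\ge1/(4\sqrt n)$.

For the other term, fix a small absolute constant $\epsilon>0$ and set
$$h=\lfloor\min(k-1,N^{2/3})\rfloor,\quad \lambda=\sqrt{2\log(2N)},\quad \alpha=\frac{\epsilon h^{1/4}}{\sqrt{\lambda N}},\quad \tau=\frac{\alpha}{\sqrt\epsilon}.$$
Then $\alpha$ is of order $\rho(\log N)^{-1/4}$, and
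$$h\alpha^2\le\epsilon^2,\qquad h\tau^2\le\epsilon,\qquad N\alpha^2\le\epsilon^2\sqrt h. \tag{12}$$
If $h$ is below an absolute constant $h_0$, then $\rho\le Cn^{-1/2}$ and Step 1 suffices. Assume $h\ge h_0$. It remains to force an error above $\alpha$.

**Step 2: the prespecified requests.** There is a matrix $\mathbf V\in\{-1,1\}^{N\times h}$, with rows $V_i$, such that
$$\|\mathbf V^\top\mathbf V/N\|_F\le3\sqrt h,\qquad \max_{\sigma\in\{-1,1\}^h}\sum_i\big(|V_i\cdot\sigma|/\sqrt h-\lambda\big)_+\le3h. \tag{13}$$
To see this, draw the entries as independent fair signs. The squared Frobenius norm has mean at most $2h$, so the first bound fails with probability at most $2/9$. For each $i$ and $\sigma$, sub-Gaussianity gives
$$E\exp\{\lambda(|V_i\cdot\sigma|/\sqrt h-\lambda)_+\}\le1+2e^{-\lambda^2/2}=1+1/N.$$
Multiply over $i$, sum over $\sigma$, and apply Markov's inequality. The second bound fails with probability at most $2^he^{1-3h\lambda}<1/2$. We fix a matrix satisfying (13).

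**Step 3: the attack.** Draw $\beta\sim N(0,\tau^2I_h)$ and put $\theta_i=\tanh(V_i\cdot\beta)$. Given $\beta$, let the $Y_i$ be independent signs with means $\theta_i$. The analysts know $\beta$. Their first $h$ requests have the columns of $\mathbf V$ as weights. They then compute
$$F_j=\tanh\big[\{\hat\Delta_j-d_j(\boldsymbol\theta)\}/\alpha\big],$$
and draw independent signs $\sigma_j$ with means $F_j$. Request $h+1$ has weights $V_i\cdot\sigma/(\lambda\sqrt h)$, truncated to $[-1,1]$. Any remaining requests are zero.

Let $\mathcal E_\theta$ be the event that $|\hat\Delta_j-d_j(\boldsymbol\theta)|>\alpha$ for some $j\le h+1$. Define $\mathcal E_Y$ in the same way, with $\mathbf Y$ in place of $\boldsymbol\theta$. We will show that
$$P(\mathcal E_\theta\cup\mathcal E_Y)\ge0.9. \tag{14}$$
This proves the theorem. Conditional on $\beta$, the experiment is an instance of our model with $\boldsymbol\mu=\boldsymbol\theta$. Conditional on $(\beta,\mathbf Y)$, it is an instance with $\boldsymbol\mu=\mathbf Y$. By (14), some instance of one kind or the other has $P(\mathrm{Err}>\alpha)\ge0.45$.

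**Step 4: a second-moment identity.** The first $h$ requests are fixed, so their reports are independent of $\beta$ given $\mathbf Y$. Conditional on $\mathbf Y$ and these reports, $\beta$ therefore has a density proportional to $e^{-H(\beta)}$, where
$$\nabla H=\beta/\tau^2-U,\qquad \nabla^2H=I_h/\tau^2+N\Sigma,$$
$$U=\mathbf V^\top(\mathbf Y-\boldsymbol\theta),\qquad \Sigma=N^{-1}\mathbf V^\top\mathrm{diag}(1-\theta_i^2)\mathbf V.$$
Since $0\preceq\Sigma\preceq\mathbf V^\top\mathbf V/N$, we have $\|\Sigma\|_F\le3\sqrt h$. As a function of $\beta$, the vector $F$ has Jacobian $DF=-\Gamma\Sigma/\alpha$, where $\Gamma=\mathrm{diag}(1-F_j^2)$.

Put $K=F\cdot\nabla H-\operatorname{div}F$. Integration by parts gives
$$EK^2=E(F\cdot\nabla K)=E\big\{F^\top(\nabla^2H)F+(DF\,F)\cdot\nabla H-F\cdot\nabla\operatorname{div}F\big\}.$$
A second integration by parts gives
$$E\{(DF\,F)\cdot\nabla H\}=E\operatorname{div}(DF\,F)=E\big[F\cdot\nabla\operatorname{div}F+\operatorname{tr}\{(DF)^2\}\big].$$
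There are no boundary terms, because $F$ and its derivatives are bounded and the density has Gaussian tails. We obtain the second-order Stein identity (see Bellec and Zhang, 2021, for the Gaussian case), and hence
$$EK^2=E\big[F^\top(\nabla^2H)F+\operatorname{tr}\{(DF)^2\}\big]\le\frac h{\tau^2}+3Nh^{3/2}+\frac{9h}{\alpha^2}. \tag{15}$$

**Step 5: accurate reports imply overfitting.** By the definition of $K$,
$$\sigma\cdot U=\frac{\operatorname{tr}(\Gamma\Sigma)}\alpha+\frac{F\cdot\beta}{\tau^2}-K+(\sigma-F)\cdot U.$$
Every diagonal entry of $\Sigma$ equals $1-\|\boldsymbol\theta\|_2^2/N$. Outside $\mathcal E_\theta$, every diagonal entry of $\Gamma$ is at least $1-\tanh^2(1)>0.4$. Outside $\mathcal E_\theta$ we therefore have $(\alpha/h)\,\sigma\cdot U\ge0.4-\Xi$, where
$$\Xi=\frac{\|\boldsymbol\theta\|_2^2}N+\frac\alpha h\Big\{\frac{|F\cdot\beta|}{\tau^2}+|K|+|(\sigma-F)\cdot U|\Big\}.$$
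Now $E\theta_i^2\le h\tau^2$, $E|F\cdot\beta|\le h\tau$, and $E\{(\sigma-F)\cdot U\}^2\le E\|U\|_2^2\le hN$. With (12) and (15), these give
$$E\Xi\le\epsilon+\sqrt\epsilon+(10/h+3\epsilon^2)^{1/2}+\epsilon.$$
Choose $\epsilon$ and $h_0$ so that the right side is at most $0.01$. Then $\epsilon\le10^{-4}$ and $P(\Xi>0.1)\le0.1$.

Suppose that $\Xi\le0.1$ and that $\mathcal E_\theta$ does not occur. Then $\sigma\cdot U\ge0.3h/\alpha$. We use (13) and $|Y_i-\theta_i|\le2$ to account for the truncation of the last request:
$$\lambda N\{d_{h+1}(\mathbf Y)-d_{h+1}(\boldsymbol\theta)\}\ge\frac{\sigma\cdot U}{\sqrt h}-6h\ge\frac{\sqrt h}\alpha(0.3-6\epsilon)\ge\frac{\sqrt h}{4\alpha}.$$
Thus $d_{h+1}(\mathbf Y)-d_{h+1}(\boldsymbol\theta)\ge\alpha/(4\epsilon^2)>2\alpha$, and $\mathcal E_Y$ occurs. This proves (14). ∎

## D Proofs of the corollaries

**Corollary 1.** Imagine a treatment coin for all $N$ people, and let $O_i=(2A_i-1)Y_i$. The $O_i$ are independent, with means $(\tilde Y_i^{\rm treat}-\tilde Y_i^{\rm control})/2$. Applying Theorem 1(a) to them and doubling the reports gives the upper bound.

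For the lower bound, halve all reports and targets, and draw the potential outcomes at random. A failure probability for a random table is also attained by some fixed table. We call $\tilde Y_i^{\rm treat}$ and $-\tilde Y_i^{\rm control}$ the two *entries* of person $i$, so that $O_i$ is one entry chosen at random.

We first obtain the term $c/\sqrt n$ from the request $w_i\equiv1$. If $n\le N/3200$, draw all entries as independent signs with common mean $\pm1/(4\sqrt n)$. By Chebyshev's inequality, the target is within $1/(8\sqrt n)$ of this mean with probability at least $0.99$. Step 1 of Section C then gives an error of at least $1/(8\sqrt n)$ with probability at least $0.34$. If $n>N/3200$, draw all entries as fair signs. At least $N$ of them are unobserved, and each atom of their sum has probability at most $\min(1/2,N^{-1/2})$. The error is then at least $c/\sqrt N$ with probability at least $1/3$.

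Take $\alpha$ and $h$ as in Section C. If $h<h_0$ or $\alpha\le C\sqrt{(\log N)/N}$, the bound just proved suffices. Otherwise, run the attack of Section C with $\mathbf O$ in the role of $\mathbf Y$. Let $\mathbf O'$ be an independent copy of $\mathbf O$ given $\beta$, and let the treatment coins be independent of $(\beta,\mathbf O,\mathbf O')$. Consider two tables. In the first, both entries of person $i$ equal $O_i$. In the second, the revealed entry is $O_i$ and the other is $O_i'$. Both tables are independent of the treatment coins, and both produce the same reports. Their targets are $d_j(\mathbf O)$ and $d_j(\mathbf O+\mathbf O')/2$.

Given $\beta$, the requests are independent of $\mathbf O'$. Hoeffding's inequality thus gives $\max_{j\le h+1}|d_j(\mathbf O')-d_j(\boldsymbol\theta)|\le\alpha/4$ with probability at least $0.9$. On this event, reports within $\alpha/4$ of both targets are within $\alpha$ of both $d_j(\mathbf O)$ and $d_j(\boldsymbol\theta)$. By (14), one of the two tables has an error above $\alpha/4$ with probability at least $0.4$. ∎

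**Corollary 2.** Take $L=\lceil\log_2(256/\alpha)\rceil$. With $C\alpha^{-2}\sqrt b\,L^3\log(kb/\alpha)$ records, the bound (2) is at most $\alpha/32$. By Markov's inequality, the error then exceeds $\alpha/2$ with probability at most $1/16$.

Round the requests and reports to a finite grid in $[-1,1]$ of mesh at most $\alpha/4$. Say that the algorithm *fails* if some rounded report is more than $3\alpha/4$ from the mean of its rounded request. Against any analyst, this has probability at most $1/16$. Run an odd number $J\ge\log_2(1/\gamma)$ of independent copies on disjoint data, and publish the median of their reports.

Fix the analysts' seed, and reveal the copies' reports one at a time. For copy $i$, let $v_i$ be the largest conditional probability of failure over all continuation strategies, given that copy's own history. The copies have independent data and randomization, and the requests are functions of revealed reports. The law of a copy's next report therefore depends only on its own history and the current request.

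It follows that, for any set $\mathcal I$ of copies, $\prod_{i\in\mathcal I}v_i$ is a supermartingale. It starts at no more than $16^{-|\mathcal I|}$ and ends at the indicator that all these copies fail. Thus at least half of the copies fail with probability at most $2^J16^{-J/2}\le\gamma$. Otherwise every median is within $\alpha$ of its target. ∎

**Corollary 3.** Put $N=kn$, and include the unobserved outcomes in the probability model. After a random permutation of the records, those with observed outcomes form a simple random sample that is independent of the records' values. Generate $n$ uniform indices as in Section B. Run Algorithm 1 with $L=\max(2,\lceil\log_2n\rceil)$ on the domain $\{1,\dots,N\}\times\mathcal Y$, using the requests $(i,y)\mapsto q_j(X_i,A_i,y)$. Truncate each report to $[-1,1]$ and round it to a multiple of $1/n$.

Conditional on all $N$ complete records, Theorem 2 bounds the distance from the reports to the corresponding averages over those records by the stated quantity. Given the analysts' seed, at most $(2n+1)^k$ different requests can ever be made, and this collection does not depend on the data. By Hoeffding's maximal inequality, the expected largest distance between their averages and their population means is at most
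$$\sqrt{2\log\{2(2n+1)^k\}/N}\le C\sqrt{(\log n)/n}.$$
Adding the two errors gives the result, and the cost follows from Theorem 2. ∎
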